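# Sharp Finite-Sample Comparisons of the Nearest Neighbor Rule with Classification Rules Based on Ranks

Claude

*Autonomous unpublished manuscript*

**Key words.** Classification, rank nearest neighbor rule, runs, distribution-free inequality, minimax probability of misclassification.

**AMS classification.** 62H30, 62G30, 62C20.

## 1. Introduction.

A real observation $Z$ is to be assigned to one of two populations $\pi_1,\pi_2$. The nearest neighbor (NN) rule of Fix and Hodges [8], studied further by Cover and Hart [6], gives $Z$ the class of the closest training observation.

Das Gupta and Lin [7] found a counterpart that needs only ranks. Their one-stage rank nearest neighbor (RNN) rule consults the training observations adjacent to $Z$ on the left and on the right. It follows them if they agree or if only one exists, and it tosses a coin if they disagree (a "tie"). Their $M$-stage rule discards a tied pair and tries again, tossing the coin only after $M$ ties or when no observation remains. We allow $M=\infty$.

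For fixed populations, they proved that the one-stage RNN rule and the NN rule have the same limiting probabilities of misclassification (PMC's). They also proved that the limiting total PMC does not increase with $M$. Their Note 2 asks how the rules compare in finite samples.

The limit theory has since been extended to several classes [2] and to more neighbors [3]. For the NN rule there are rates of convergence under smoothness assumptions [5], and an example in which it is worse than chance with one observation per class [4]. The only distribution-free comparison of the two rules known to us is the obvious one: the RNN rule follows the nearest neighbor with probability at least $\frac12$, so the PMC of the NN rule is at most twice that of the RNN rule.

We give sharp comparisons in both directions, and show how far any rank rule can improve on the RNN rule when the NN rule is accurate. Let $r_n^{NN}$ and $r_n^{(M)}$ be the total PMC's for an identified training sample of size $n$ from a mixture of $\pi_1$ and $\pi_2$. Section 2 expresses them through runs. In Section 3 we prove that, for all densities and all $n$ and $M$,

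$$r_n^{NN}\le \tfrac32\, r_n^{(1)}\le 3\,r_n^{(M)}. \tag{1.1}$$

No smaller constants are valid for all $n$ (for the constant 3, when $M\ge2$).

In the other direction the loss can be exponential. In Section 4 we suppose that $r_n^{NN}\le e^{-t}$, with $t\ge1$. The largest possible value of $r_n^{(1)}$ is then $1/t+O(e^{-t}+1/n)$, and further stages do not lower it beyond this remainder. Under the same condition, Section 5 shows that the best guarantee offered by any rank rule is

$$W(t)=\frac{1-e^{-2t}\{I_0(2t)+I_1(2t)\}}{t}=\frac1t-\frac1{\sqrt\pi\,t^{3/2}}+O(t^{-5/2}), \tag{1.2}$$

up to a remainder $O(e^{-t/40}+t/n)$. Here $I_0,I_1$ are the modified Bessel functions. The value is attained, to this accuracy, by the following "shorter run" (SR) rule.

*Follow the one-stage RNN rule unless there is a tie. In a tie, $Z$ lies between two runs of the ordered training sample. Assign it to the class of the shorter run, tossing a coin if the lengths are equal.*

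Observations from $\pi_1$ and $\pi_2$ are called $X$'s and $Y$'s. Their distributions $F_1,F_2$ have Lebesgue densities. Except where stated, $Z$ and the training observations are drawn independently from the mixture with proportions $\xi_1,\xi_2$.

A *rank rule* is a possibly randomized rule $\varphi$ that uses only the classes of the training observations and the ranks in the pooled sample, $Z$ included. Its total PMC is $r_n(\varphi)$, and

$$V_n(\varphi,t)=\sup\{r_n(\varphi):\ r_n^{NN}\le e^{-t}\},$$

the supremum being over $(\xi_1,F_1,F_2)$. We write $\varphi_M$ for the $M$-stage rule and $N=n+1$. The letter $C$ denotes absolute constants, not always the same.

## 2. Deleted counts.

Order $Z$ and the training observations as $T_1<\dots<T_N$. Put $\theta_i=0$ or $1$ according as $T_i$ is an $X$ or a $Y$. Classify each $T_i$ from the other $n$ observations, and let $D$ be the number of errors, averaged over the coin tosses. By exchangeability, each of the NN, RNN and SR rules has total PMC $E(D)/N$. This device is used in [7, Section 4], where the connection with runs is observed, and it underlies [9].

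Let the runs of $\theta_1,\dots,\theta_N$ have lengths $\ell_1,\dots,\ell_R$. Let $S$ be the number of runs of length one, which we call singletons. Let $Q_M$ be the number of $k$ with $2\le\ell_k=\ell_{k+1}\le M$. Write

$$c_i=|\theta_{i+1}-\theta_i|,\qquad f(a,b)=\min(1,|a-b|/2).$$

**Lemma 2.1.** *Each of $D^{NN}$, $D^{(M)}$, $D^{SR}$ is at least $S$. Moreover,*

$$R-1\le D^{(1)}=\sum_{i=1}^{N-1}c_i+\tfrac12(c_1+c_{N-1})\le R, \tag{2.1}$$

$$D^{(M)}\ge D^{(1)}-S+Q_M, \tag{2.2}$$

$$D^{SR}=S+\sum_{k=1}^{R-1}f(\ell_k,\ell_{k+1}). \tag{2.3}$$

**Proof.** All the rules misclassify a singleton. The one-stage rule follows each neighbor with probability $\frac12$, or the only neighbor with probability one. This gives (2.1).

Apart from singletons, the RNN and SR rules can err only at tied positions. These are the ends of runs of length at least two that adjoin another run.

Consider adjacent runs of lengths $a\ge b\ge2$; the case $a\le b$ is symmetric. Number their positions $-a+1,\dots,0$ and $1,\dots,b$. If $M<b$, positions $0$ and $1$ tie at every stage and together contribute 1. If $M\ge b$, position $1$ ties at the first $b-1$ stages. At stage $b$ its left neighbor is of the wrong class, and its right neighbor is of the wrong class or absent. Hence it is misclassified. If $a=b\le M$, so is position $0$.

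Thus such a pair of positions contributes at least as much to $D^{(M)}$ as to $D^{(1)}$, and one more if it is counted by $Q_M$. The remaining tied positions adjoin singletons. There are at most $2S$ of them, each contributing $\frac12$ to $D^{(1)}$. This proves (2.2).

Finally, take a tied position whose own run has length $a$ and whose adjoining run has length $b$. The SR rule compares $a-1$ with $b$, and so errs with probability $\min(1,(a-b)^+/2)$. This expression vanishes when $a=1$. Summing over both sides of each boundary between runs gives (2.3). ∎

## 3. Upper bounds for the PMC of the NN rule.

The gain over the factor 2 comes from an inequality for close pairs of independent points. It is similar in spirit to the "123 theorem" of Alon and Yuster [1].

**Lemma 3.1.** *Let $\mu,\nu$ be finite atomless measures on the line. Let $G\subset\{(u,v):u<v\}$ be a Borel set such that $(u,v)\in G$ and $u\le u'<v'\le v$ imply $(u',v')\in G$. Then*

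$$(\mu\times\nu)(G)\le(\mu\times\mu)(G)+(\nu\times\nu)(G).$$

**Proof.** Put $p(u)=\nu\{v:(u,v)\in G\}$ and $q(v)=\mu\{u:(u,v)\in G\}$. Both are positive at $(\mu\times\nu)$-almost every point of $G$.

If $(u,v)$ and $(u',v)$ lie in $G$ and $u\ne u'$, then $(u,u')$ or $(u',u)$ lies in $G$. Hence, for $(u,v)\in G$,

$$\mu\{u':(u,u')\in G\text{ or }(u',u)\in G\}\ge q(v).$$

Average this over $\{v:(u,v)\in G\}$ with respect to $\nu$, and integrate in $u$. We obtain

$$2(\mu\times\mu)(G)\ge\int_G\frac{q(v)}{p(u)}\,d\mu(u)\,d\nu(v).$$

In the same way, $2(\nu\times\nu)(G)\ge\int_G p(u)/q(v)\,d\mu(u)\,d\nu(v)$. Add the two inequalities and use $x+1/x\ge2$. ∎

**Theorem 3.1.** *The inequalities (1.1) hold for every $(\xi_1,F_1,F_2)$, every $n\ge1$ and $1\le M\le\infty$. Over all populations and sample sizes,*

$$\sup\frac{r_n^{NN}}{r_n^{(1)}}=\frac32,\qquad \sup\frac{r_n^{(1)}}{r_n^{(M)}}=2,\qquad \sup\frac{r_n^{NN}}{r_n^{(M)}}=3\qquad(M\ge2).$$

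**Proof.** Lemma 2.1 gives $D^{(1)}\le D^{(M)}+S\le2D^{(M)}$, which proves the second inequality of (1.1).

For the first, let $b_i\in\{0,1,2\}$ be the number of points of $\{T_i,T_{i+1}\}$ whose nearest neighbor is the other point. Equal distances have probability zero, and $D^{NN}=\sum b_ic_i$. Let

$$\Gamma=\{i:\ 2\le i\le N-2,\ b_i=2\}.$$

We claim that

$$E\sum_{i\in\Gamma}(c_{i-1}+c_{i+1}-c_i)\ge0. \tag{3.1}$$

Fix $i$ with $2\le i\le N-2$, and condition on $(T_j,\theta_j)$ for all $j\ne i,i+1$. Then $i\in\Gamma$ exactly when $(T_i,T_{i+1})$ lies in

$$G=\{(u,v):\ u<v,\ \ 2u-v>T_{i-1},\ \ 2v-u<T_{i+2}\}.$$

This set has the property required in Lemma 3.1.

If $\theta_{i-1}=\theta_{i+2}$, the summand in (3.1) is nonnegative by the triangle inequality. Suppose next that $\theta_{i-1}=0$ and $\theta_{i+2}=1$. The summand is $-1$ when $(\theta_i,\theta_{i+1})=(0,1)$, and $+1$ in the other three cases. Take $\mu=\xi_1F_1$ and $\nu=\xi_2F_2$. The conditional probabilities that $i\in\Gamma$ with the patterns $(0,1)$, $(0,0)$, $(1,1)$ are a common multiple of $(\mu\times\nu)(G)$, $(\mu\times\mu)(G)$, $(\nu\times\nu)(G)$. By Lemma 3.1, the conditional contribution of $i$ is nonnegative. The last case is symmetric, and (3.1) follows.

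Let $d_i$ be the number of elements of $\{i-1,i+1\}$ in $\Gamma$. Adding half of (3.1) to $E(D^{NN})$ gives

$$E(D^{NN})\le E\sum_i c_i\left\{b_i-\tfrac12 1_\Gamma(i)+\tfrac12d_i\right\}.$$

Each point has only one nearest neighbor, so $b_i+d_i\le2$. The coefficient in braces is therefore at most $\frac32$ if $b_i\le1$ or $i\in\Gamma$. Otherwise $i$ is $1$ or $N-1$, and the coefficient is $2<\frac32\cdot\frac32$. Comparison with (2.1) gives $E(D^{NN})\le\frac32E(D^{(1)})$.

For sharpness, let $F_1$ be the law of $\pm U^k$, where $U$ is uniform on $(0,1)$ and the sign is independent and fair. Let $F_2$ be uniform on $(-\delta,\delta)$. For fixed $n$, as $\xi_2\to0$, each total PMC divided by $\xi_2$ tends to the conditional mean of $D$ given that exactly one of the $N$ observations is a $Y$. On this event $D\le3$.

Let $\delta\to0$ and then $k\to\infty$. With probability tending to one, the $Y$ has the smallest absolute value, and each further absolute value exceeds three times the preceding one. The $X$'s adjacent to the $Y$ then have it as their nearest neighbor. If there are at least two $X$'s on each side, it follows that

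$$D^{NN}=3,\qquad D^{(1)}=2,\qquad D^{(M)}=1\quad(M\ge2).$$

This last condition fails with limiting probability at most $(n+1)2^{1-n}$. Letting $n\to\infty$ completes the proof. ∎

## 4. Worst-case PMC's of the RNN rules.

The first result also covers two training samples of fixed sizes $n_1,n_2\ge1$. In that model, $\alpha_1^{NN}$ and $\alpha_1^{(1)}$ denote the finite-sample PMC's when $Z$ comes from $\pi_1$.

**Theorem 4.1.** *For samples of fixed sizes,*

$$\alpha_1^{(1)}\le\frac1{n_1+1}\sum_{k=0}^{n_1}\left(\alpha_1^{NN}\right)^{k/n_1}. \tag{4.1}$$

*For a sample from the mixture, if $r_n^{NN}\le e^{-t}$ with $t>0$, then*

$$r_n^{(1)}\le\frac{E(R)}N\le\frac{1-e^{-t}}t+\frac2N. \tag{4.2}$$

**Proof.** Let $\ell$ be the length of the run containing $Z$. Each run contributes at most 1 to $D^{(1)}$. Exchangeability therefore gives $\alpha_1^{(1)}\le E(1/\ell)$ in the first model, and $r_n^{(1)}\le E(R)/N=E(1/\ell)$ in the second.

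Suppose $Z$ comes from $\pi_1$, and condition on $n_1$, $Z$ and the $Y$'s. The $Y$'s cut the line into intervals. Let $p$ be the $F_1$-probability of the interval containing $Z$. Then $\ell-1$ is binomial $(n_1,p)$. For $n_1\ge1$, with $x=(1-p)^{n_1}$, the conditional mean of $1/\ell$ is

$$\frac1{n_1+1}\sum_{k=0}^{n_1}x^{k/n_1}\ \le\ \frac1{n_1+1}+\int_0^1x^u\,du. \tag{4.3}$$

The right side is also an upper bound when $n_1=0$.

Here $x$ is the conditional probability that $Z$ is a singleton, in which case the NN rule errs. Both sides of (4.3) are increasing and concave in $x$. Jensen's inequality applied to the left side gives (4.1).

For (4.2), argue likewise when $Z$ comes from $\pi_2$, and apply Jensen's inequality to the integral. The term $1/(n_1+1)$ is the reciprocal of the size of $Z$'s class in the pooled sample. By exchangeability this reciprocal has mean at most $2/N$. ∎

Our lower bounds all come from one example. For $t\ge1$ and $n\ge2t$, put $K=\lfloor n/t\rfloor$. Let $P_{n,t}$ be the mixture which is uniform on the union of the intervals

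$$J_k=[3k,3k+1],\qquad k=1,\dots,K,$$

where the odd intervals carry $\pi_1$ and the even ones $\pi_2$. The NN rule is correct whenever the interval of $Z$ contains a training observation. Thus

$$r_n^{NN}\le(1-1/K)^n\le e^{-t}. \tag{4.4}$$

From now on $A$ and $B$ are independent Poisson variables with mean $t$.

**Lemma 4.1.** *Let $t\ge2$ and $n\ge t^2$. Let $a_k$ be the number of observations in $J_k$, in a sample of size $n$ or $N$ from $P_{n,t}$. The laws of $(a_k,a_{k+1})$ and $(A,B)$ are within $Ct^2/n$ in total variation.*

**Proof.** By Le Cam's inequality [10], the binomial law $(n',p)$ is within $n'p^2$ of the Poisson law with mean $n'p$. Two Poisson laws are within the difference of their means. Apply these facts to $a_k+a_{k+1}$, with $n'\in\{n,N\}$, $p=2/K\le4t/n$ and $0\le n'/K-t\le(t+1)/K$. Given its sum, each of the two pairs is split binomially with probability $\frac12$. ∎

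**Theorem 4.2.** *For $n\ge1$, $t\ge1$ and $1\le M\le\infty$,*

$$V_n(\varphi_M,t)\ge\frac1t-3e^{-t}-\frac3n,\qquad V_n(\varphi_1,t)\le\frac1t+\frac2n. \tag{4.5}$$

*If $t\ge2$, $n\ge t^2$ and $M\ge2t$, then under $P_{n,t}$*

$$r_n^{(M)}\ge r_n^{(1)}+\frac{e^{-2t}I_0(2t)}t-C\left(e^{-t/3}+\frac tn\right). \tag{4.6}$$

**Proof.** The upper bound in (4.5) follows from (4.2). The lower bound is trivial if $n<2t$. Otherwise take $P_{n,t}$. Each pair of consecutive occupied intervals produces a change of class, so

$$E(R-1)\ge(K-1)(1-2e^{-t}),\qquad \frac1t-\frac3n\le\frac{K-1}N\le\frac1t.$$

Also $E(S)\le Ne^{-t}$ by (4.4). Now apply (2.1) and (2.2).

For (4.6), the pair $J_k,J_{k+1}$ contributes to $Q_M$ if $2\le a_k=a_{k+1}\le M$ and the intervals adjoining the pair are occupied. We have $P(A=B)=e^{-2t}I_0(2t)$, while Chernoff's bound gives $P(A<2\text{ or }A>2t)\le Ce^{-t/3}$. By Lemma 4.1,

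$$E(Q_M)\ge(K-1)\left\{e^{-2t}I_0(2t)-C(e^{-t/3}+t^2/n)\right\}.$$

Another application of (2.2) finishes the proof. ∎

The positive term in (4.6) is asymptotic to $t^{-3/2}/(2\sqrt\pi)$. So for every sufficiently large $M$, the supremum of $r_n^{(M)}-r_n^{(1)}$ over populations stays bounded away from zero as $n\to\infty$. By contrast, for fixed populations the limit of this difference is never positive [7].

## 5. Minimax PMC of rank rules.

Let $w(\lambda,\lambda')$ be the mean of $f$ at two independent Poisson variables with means $\lambda,\lambda'$. Since $P(A-B=j)=e^{-2t}I_{|j|}(2t)$, we have $w(t,t)=tW(t)$. The identity $tP(A=a)/(a+1)=P(A=a+1)$ gives

$$E\frac1{1+\max(A,B)}=\frac{2P(A\ge B+2)+P(A=B+1)}t=W(t). \tag{5.1}$$

The expansion in (1.2) follows from $e^{-x}I_j(x)=(2\pi x)^{-1/2}\{1+O(1/x)\}$. Define

$$\gamma=-W'(t),\qquad H(\lambda)=\lambda\{W(t)-\gamma\}+\gamma e^t\lambda e^{-\lambda}.$$

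Think of $\lambda$ as the expected number of observations in an interval occupied by one class. The next lemma bounds the errors of the SR rule in terms of this number and of the chance $\lambda e^{-\lambda}$ of exactly one observation. Equality holds at $\lambda=\lambda'=t$.

**Lemma 5.1.** *For all sufficiently large $t$ we have $0<\gamma\le2/t^2\le W(t)$, and*

$$w(\lambda,\lambda')\le\tfrac12\{H(\lambda)+H(\lambda')\}\qquad\text{for }\lambda,\lambda'\ge0.9t. \tag{5.2}$$

*If also $\max(\lambda,\lambda')>2t$, the right side is at least 1.*

**Proof.** Put $\sigma=\lambda+\lambda'$ and $\delta=|\lambda-\lambda'|$. For integers $a,b$,

$$1-f(a,b)=\frac1\pi\int_0^\pi(1+\cos u)\cos\{(a-b)u\}\,du.$$

The Poisson characteristic function therefore gives $w(\lambda,\lambda')=1-h(\sigma)+\Delta$, where

$$h(\sigma)=\frac1\pi\int_0^\pi(1+\cos u)\,e^{-\sigma(1-\cos u)}\,du,$$

$$\Delta=\frac1\pi\int_0^\pi(1+\cos u)\,e^{-\sigma(1-\cos u)}\{1-\cos(\delta\sin u)\}\,du.$$

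The function $h$ is convex. Since $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$, we have $h(\sigma)=O(\sigma^{-1/2})$ and $h'(\sigma)=O(\sigma^{-3/2})$. From $tW(t)=1-h(2t)$ it follows that $tW(t)\to1$ and $t^2\gamma\to1$. This proves the first assertion. It also proves the last, since in that case the right side of (5.2) is at least $1.45\,t\{W(t)-\gamma\}$.

Using $1-\cos z\le\min(z^2/2,|z|)$ and $\sigma\ge1.8t$, we get

$$\Delta\le\min\left\{\delta^2|h'(\sigma)|,\ \frac{2\delta}{\pi\sigma}\right\}\le\min\left\{\frac{C\delta^2}{t^{3/2}},\ \frac{0.36\,\delta}t\right\}. \tag{5.3}$$

Now write $\lambda=t+x$, $\lambda'=t+x'$ and $\psi(x)=e^{-x}-1+x$. Since $W(t)-t\gamma=-2h'(2t)$,

$$H(\lambda)=1-h(2t)-2h'(2t)x+\gamma\{\lambda\psi(x)-x^2\}. \tag{5.4}$$

We have $x^2\le(2+x^+)\psi(x)$. For $x\le0$ this follows from the exponential series. For $x\ge0$ it says that $(2+x)e^{-x}-2+x\ge0$, and this function vanishes at 0 and is increasing. Consequently

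$$\lambda\psi(x)-x^2\ge(0.9t-2)\psi(x).$$

By the Cauchy–Schwarz inequality,

$$\psi(x)+\psi(x')\ge\frac{x^2}{2+|x|}+\frac{x'^2}{2+|x'|}\ge\frac{(|x|+|x'|)^2}{4+|x|+|x'|}\ge\frac{\delta^2}{4+\delta}.$$

Average (5.4) over $\lambda,\lambda'$ and use the convexity of $h$. For large $t$ this gives

$$\tfrac12\{H(\lambda)+H(\lambda')\}\ge1-h(\sigma)+\frac{0.44}t\cdot\frac{\delta^2}{4+\delta}.$$

The last term is at least $\Delta$. This follows from the second bound in (5.3) if $\delta\ge20$, and from the first if $\delta\le20$ and $t$ is large. ∎

Arbitrary densities need not separate into intervals occupied by one class. We create such intervals by drawing our sample from a much larger one.

**Lemma 5.2.** *Let $t$ be sufficiently large and $N\ge t^2$. Put $m=\lceil e^{t/40}\rceil$ and $\varepsilon=t^2/N+t/m$. Select $N$ of $mN$ points uniformly at random. If $k\le20t$ and $q\le4mt$, the probability that $k$ given points are selected and $q$ other given points are not is at least*

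$$m^{-k}e^{-q/m}e^{-C\varepsilon}.$$

**Proof.** In terms of falling factorials, the probability is

$$\frac{(N)_k\,(mN-N)_q}{(mN)_{k+q}}\ge m^{-k}\left(1-\frac kN\right)^k\left(1-\frac N{mN-q}\right)^q.$$

Here $k/N\le\frac12$ and $N/(mN-q)\le(1+8t/N)/m\le2/m\le\frac12$. Apply $\log(1-z)\ge-z-z^2$, valid for $0\le z\le\frac12$. ∎

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $n\ge1$, all $t\ge1$ and every rank rule $\varphi$,*

$$V_n(\varphi,t)\ge W(t)-C\left(e^{-t/40}+\frac tn\right), \tag{5.5}$$

*whereas*

$$V_n(SR,t)\le W(t)+C\left(e^{-t/40}+\frac tn\right). \tag{5.6}$$

**Proof.** By enlarging $C$, we may assume that $t$ is large. If $n<t^2$, then $W(t)\le1/t<t/n$, so (5.5) is trivial. In that case (5.6) follows from (4.2), since $D^{SR}\le2R$. Assume therefore that $n\ge t^2$.

*Proof of (5.5).* Take $P_{n,t}$. Condition on the ranks within the training sample and on the interval to which each training observation belongs. Let $a_k$ be the number in $J_k$. Consider two events:

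- $Z$ falls in $J_k$, to the right of all training observations there;
- $Z$ falls in $J_{k+1}$, to the left of all training observations there.

Their conditional probabilities are $1/\{K(a_k+1)\}$ and $1/\{K(a_{k+1}+1)\}$. They give the same pooled ranks but opposite classes for $Z$. So the conditional probability that one of them occurs and $\varphi$ errs is at least the smaller of these two numbers.

Among the $k$ with $a_k,a_{k+1}\ge1$, different $k$ give different ranks for $Z$, and hence disjoint events. Therefore

$$r_n(\varphi)\ge\frac1K\sum_{k=1}^{K-1}E\,g(a_k,a_{k+1}),\qquad g(a,b)=\frac{1\{\min(a,b)\ge t/2\}}{1+\max(a,b)}.$$

Since $0\le g\le2/t$, Lemma 4.1 shows that each expectation is at least $Eg(A,B)-Ct/n$. By (5.1) and Chernoff's bound, $Eg(A,B)\ge W(t)-2e^{-t/8}$. Finally $1/K\le2t/n$, and (5.5) follows.

*Proof of (5.6).* Take any populations with $r_n^{NN}\le e^{-t}$, so that

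$$E(S)\le Ne^{-t}. \tag{5.7}$$

Let $m$ and $\varepsilon$ be as in Lemma 5.2, and note that $2e^{-t/2}\le\varepsilon\le2$. Generate the $N$ observations by drawing $mN$ independent observations from the mixture and selecting $N$ of them at random. Write $E'$ for expectation given the large sample.

Call the runs of the large sample *blocks*. Let block $j$ contain $m\lambda_j$ points, of which $a_j$ are selected. Then $\sum\lambda_j=N$. A block is *short* if $\lambda_j<0.9t$, and *long* otherwise. It is *good* if it and the blocks adjoining it are long. Let $s$ be the number of short blocks. At most $3s$ blocks are not good, and at most $N/(0.9t)$ are long.

We first show that short blocks are rare. A block yields a singleton of the selected sample if its first point is selected, its other points are not, and the points adjoining the block (at most two) are selected. For a short block, Lemma 5.2 bounds the probability of this below by $m^{-3}e^{-0.9t}e^{-C\varepsilon}$. Different blocks yield different singletons. Hence (5.7) gives

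$$E(s)\le Cm^3e^{-t/10}N\le Ce^{-t/40}N. \tag{5.8}$$

Next let block $j$ be good, with $\lambda_j\le2t$. By Lemma 5.2, the event $a_j=1$ has conditional probability at least $\lambda_je^{-\lambda_j}e^{-C\varepsilon}$. Given this event, each adjoining block is missed with probability at most $(1-0.9t/N)^{N-1}\le e^{-t/2}$. If none is missed, block $j$ yields a singleton. For the blocks with $\lambda_j>2t$ we simply use $\lambda_je^{-\lambda_j}\le\lambda_je^{-2t}$. Thus

$$\sum_{j\text{ good}}\lambda_je^{-\lambda_j}\le e^{C\varepsilon}E'(S)+Ne^{-2t}.$$

By (5.7), the definition of $H$, and the bounds on $\gamma$ in Lemma 5.1,

$$E\sum_{j\text{ good}}H(\lambda_j)\le N\{W(t)-\gamma\}+N\gamma(e^{C\varepsilon}+e^{-t})\le N\left\{W(t)+\frac{C\varepsilon}{t^2}\right\}. \tag{5.9}$$

We now claim that, for two consecutive good blocks,

$$E'f(a_j,a_{j+1})\le\tfrac12\{H(\lambda_j)+H(\lambda_{j+1})\}+C\varepsilon. \tag{5.10}$$

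If $\lambda_j$ or $\lambda_{j+1}$ exceeds $2t$, this follows from $f\le1$ and the last assertion of Lemma 5.1. Otherwise, note that for $a\le10t$ and $L\ge0.9mt$,

$$\binom La\ge\frac{L^a}{a!}\left(1-\frac aL\right)^a\ge\frac{L^a}{a!}\,e^{-Ct/m}.$$

Lemma 5.2 then shows that, for $a,b\le10t$, the conditional probability of $(a_j,a_{j+1})=(a,b)$ is at least

$$e^{-C\varepsilon}\,\frac{\lambda_j^ae^{-\lambda_j}}{a!}\cdot\frac{\lambda_{j+1}^be^{-\lambda_{j+1}}}{b!}.$$

A Poisson variable with mean at most $2t$ exceeds $10t$ with probability at most $e^{-t}$. Summing against the nonnegative function $1-f$ gives $E'f(a_j,a_{j+1})\le w(\lambda_j,\lambda_{j+1})+C\varepsilon$. Now (5.2) proves (5.10).

It remains to pass from blocks to runs. Assign to each change of class in the selected sample one block boundary that it spans. Distinct changes receive distinct boundaries. Suppose the boundary lies between blocks $j$ and $j+1$, and none of the existing blocks among $j-1,\dots,j+2$ is missed. Then the two runs meeting at the change have lengths $a_j$ and $a_{j+1}$. Hence, by (2.3),

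$$D^{SR}\le S+\sum_jf(a_j,a_{j+1})+4\,\#\{j:a_j=0\}.$$

A long block is missed with probability at most $e^{-0.9t}$. At most $6s$ consecutive pairs contain a block that is not good. Using (5.10) and $H\ge0$, we obtain

$$E'(D^{SR})\le E'(S)+\sum_{j\text{ good}}H(\lambda_j)+\frac{C\varepsilon N}t+10s+4Ne^{-0.9t}.$$

Take expectations, divide by $N$, and apply (5.7)–(5.9). Since $\varepsilon/t=t/N+1/m$, the result is (5.6). ∎

Letting first $n$ and then $t$ tend to infinity, Theorem 5.1 determines the minimax PMC to all orders in $1/t$. By Theorem 4.2, the one-stage RNN rule attains the first term of (1.2), and no $M$-stage rule attains the second.

**Note 1.** The factor $\frac32$ concerns the total PMC under mixture sampling. For a single PMC with fixed sample sizes, the obvious factor 2 cannot be improved. Take $X=-U^k$ and $Y$ uniform on $(0,\delta)$, and let $\delta\to0$ and then $k\to\infty$. Then $\alpha_1^{NN}\to1/(n_1+1)$, while $\alpha_1^{(1)}=1/\{2(n_1+1)\}$.

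**Note 2.** The inequality $r_n^{NN}\le\frac32r_n^{(1)}$ holds for any finite number of classes, the RNN rule following either neighbor with probability $\frac12$. Apply Theorem 3.1 to each class against the rest, and add. Every error is then counted twice.

**Note 3.** The optimality of the SR rule is a worst-case property, and the rule does not improve on the RNN rule for all populations. For a single $Y$ with at least three $X$'s on each side, $D^{SR}=3$ while $D^{(1)}=2$. Theorem 5.1 does not identify the minimax PMC for moderate $t$, and the exponent $1/40$ has not been optimized.
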